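\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Schur Measures with Brownian Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the largest parts of a partition drawn from the Schur measure with fugacity $q=e^{-\eps}$ whose parameters are the eigenvalues of Brownian motion on $\mathrm U_N$, run from the identity for a bounded time $t$. We assume that $\eps$ is bounded, at most polynomially small, and at least $N^{-1+\delta}\sqrt t$ for some $\delta>0$. The quenched fluctuations are Tracy--Widom when $\eps\gg N^{-1/3}\sqrt t$ and Gumbel when $\eps\ll N^{-1/3}\sqrt t$. At the threshold the limit is a determinantal process with a random kernel. This process does not self-average, but the disorder-averaged law of its largest point is an explicit Fredholm determinant.
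\end{abstract}

\maketitle

\section*{Introduction}
Okounkov's Schur measures \cite{Okounkov} are a basic source of Tracy--Widom fluctuations. Novak \cite{Novak} recently turned them into disordered systems by taking their parameters to be the eigenvalues of a Haar unitary matrix, and found thermodynamic similarities with spin glasses. He asked whether the largest part has Tracy--Widom fluctuations in a random environment, and he proposed a dynamical model in which the matrix performs Brownian motion on the unitary group. At time zero that model is Johansson's measure for last passage percolation \cite{Johansson}, which does have Tracy--Widom fluctuations. We determine how long they survive and what replaces them.

The answer is easiest to state at Novak's near-critical fugacity $q=e^{-c_0/N}$. For almost all environments, in the sense of probability, the Tracy--Widom law persists while $t\ll N^{-4/3}$. For $N^{-4/3}\ll t\le N^{-\delta}$, with any fixed $\delta>0$, the largest parts form a Poisson process and the largest is Gumbel. At times of order $N^{-4/3}$ the disorder remains visible in the limit, which we call the \emph{disordered Airy process}. Its kernel is obtained from the Airy kernel by inserting a Gaussian phase in the Airy integral. Theorem \ref{thm:main} proves this trichotomy in a two-parameter range of times and fugacities. At fixed $t>0$ the transition occurs when $1-q\asymp N^{-1/3}$.

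In the transition window the edge has two properties associated with spin glasses. It does not self-average: the quenched probability that the largest point lies below a given level is a random variable with support $[0,1]$. It is also chaotic: at near-critical fugacity the quenched law decorrelates on the much shorter time scale $N^{-5/3}$. Even so, the disorder can be integrated out exactly, and the averaged law of the largest point is a Fredholm determinant with a $2\times2$ kernel (Theorem \ref{thm:exact}). We end with a product formula for the averaged law of the largest part at $t=\infty$, valid for every $N$ and $q$.

Other interpolations between the Tracy--Widom and Gumbel laws are known. The finite temperature Airy kernel \cite{JohanssonGumbel,BB} is nonrandom and is not a projection, whereas our kernel is a random projection. Borodin and P\'ech\'e \cite{BP} deform the Airy integrand by a nonrandom rational function, and Schur measures with nonrandom conjugate specializations are studied in \cite{BBW}. Independent positive random parameters appear in \cite{GTW,BPZ}. In the Tracy--Widom regime of \cite{GTW}, the disorder acts through a random centering. Gaussian averages of Schur measure determinants occur in Murthy's work on matrix models \cite{Murthy}. Our estimates on the environment use the method of characteristics of Huang and Landon \cite{HL}, which Adhikari and Landon \cite{AL} applied to unitary Brownian motion. We prove the versions we need, since they must be uniform as $t\to0$.

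We do not treat near-critical fugacity at times of order one, where the measure resolves individual eigenvalues.

\section{Dynamical Schur Measures}

\subsection{Schur measures}
We identify a partition $\lambda$ having at most $N$ parts with the particles $\kappa_i=\lambda_i+N-i$, $1\le i\le N$. For $q=e^{-\eps}\in(0,1)$ and $U\in\mathrm U_N$ with eigenvalues $u_1,\dots,u_N$, the Schur measure is
\[
\P_N(\lambda)=q^{|\lambda|}|s_\lambda(U)|^2\prod_{i,j=1}^N(1-qu_i\overline u_j).
\]
We write Okounkov's correlation kernel in terms of the Blaschke product
\[
B(z)=\prod_{j=1}^N\frac{z-\sqrt q\,\overline u_j}{1-\sqrt q\,u_jz}=\sum_{k\ge0}b_kz^k .
\]

\begin{prop}\label{prop:kernel}
The particles form a determinantal process with kernel
\[
K(k,l)=\sum_{j\ge1}b_{k+j}\overline{b}_{l+j}.
\]
\end{prop}

\begin{proof}
By continuity we may assume the $u_j$ distinct. Then $\P_N$ is proportional to $|\det[(\sqrt qu_j)^{\kappa_i}]|^2$. Its kernel is therefore the orthogonal projection of the Hardy space $H^2$ onto the span of the functions $(1-\sqrt qu_jz)^{-1}$. The orthogonal complement is $BH^2$, so $K(k,l)=\delta_{kl}-\sum_{j\le0}b_{k+j}\overline b_{l+j}$. Since $|B|=1$ on the circle, the sum over all $j\in\mathbb Z$ is $\delta_{kl}$.
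\end{proof}

\subsection{Brownian disorder}
Let $H_t$ be Hermitian Brownian motion, normalized by $\mathrm d\langle H_{ij},H_{kl}\rangle=N^{-1}\delta_{il}\delta_{jk}\dd t$, and let
\[
\mathrm dU_t=iU_t\dd H_t-\tfrac12U_t\dd t,\qquad U_0=I.
\]
We take $U=U_t$ and write $\E$ for the average over the disorder. The \emph{quenched law} of a statistic is its law under $\P_N$. It is a random probability measure, and its convergence refers to the weak topology.

Both $t$ and $\eps$ may depend on $N$. We assume that for some fixed $T\ge1$ and $\delta\in(0,\frac12]$,
\begin{equation}\label{eq:A}
0\le t\le T,\qquad N^{-T}\le\eps\le T,\qquad \eps\ge N^{-1+\delta}\sqrt t .
\end{equation}
The last condition says that $\eps$ is polynomially larger than the eigenvalue spacing. Let $\omega$ be the positive solution of $2\omega-t\coth\frac\omega2=\eps$, and put
\[
m_N=N\coth\frac\omega2,\qquad
\ell_N=\Big(\frac N4\cosh\frac\omega2\Big)^{1/3}\frac{\sinh\frac\omega2}{\sinh^2\frac\omega2+\frac t4},\qquad
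\tau_N=\eps\ell_N .
\]
With $\sigma=\eps+\sqrt t$, Lemma \ref{lem:free} below gives $\ell_N\asymp N^{1/3}/\sigma$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:A}, fix $p\ge1$, and let $N\to\infty$.
\begin{enumerate}
\item If $\tau_N\to\infty$, the quenched law of $((\kappa_i-m_N)/\ell_N)_{i\le p}$ converges in probability to the law of the $p$ largest points of the Airy point process.
\item If $\tau_N\to\tau\in(0,\infty)$, the same quenched law converges in distribution to the quenched law of the $p$ largest points of the disordered Airy process with parameter $\tau$, defined in Section \ref{sec:airy}.
\item If $\tau_N\to0$, the quenched law of
\[
\Big(\eps(\kappa_i-m_N)+\log\big(4\sqrt\pi\,\tau_N^{3/2}\big)\Big)_{i\le p}
\]
converges in probability to the law of the $p$ largest points of a Poisson process of intensity $e^{-y}\dd y$.
\end{enumerate}
\end{thm}

For $q=e^{-c_0/N}$, assumption \eqref{eq:A} holds whenever $t$ is at most a fixed negative power of $N$. The three cases are then $N^{4/3}t\to0$, $N^{4/3}t\to\vartheta\in(0,\infty)$, and $N^{4/3}t\to\infty$. In the middle case $\omega\sim\sqrt t$, so $\tau=4^{-1/3}c_0/\sqrt\vartheta$.

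Below, $N$ is large and $\rho=\delta/100$. Constants $C,c>0$ may depend on $T$, $\delta$, and quantities declared fixed.

\section{The Disordered Airy Process}\label{sec:airy}

\subsection{Definition}
Let $W_1,W_2,\dots$ be independent standard complex Gaussians, and consider the random analytic function
\[
\X(x)=\sum_{d\ge1}\frac{W_d}{\sqrt d}\Big(\frac{x-1/2}{x+1/2}\Big)^d,\qquad \Re x>0 .
\]
Its covariances are
\begin{equation}\label{eq:cov}
\E\X(x)\X(y)=0,\qquad \E\X(x)\overline{\X(y)}=\log\frac{(x+\frac12)(\overline y+\frac12)}{x+\overline y}.
\end{equation}
Call $\sum_j\big(\alpha_j\X(x_j)+\beta_j\overline{\X(x_j)}\big)$ \emph{neutral} if $\sum\alpha_j=\sum\beta_j=0$. Only the term $-\log(x+\overline y)$ contributes to covariances of neutral combinations. Put
\[
\Phi(z)=\X(\tfrac12-z)-\overline{\X(\tfrac12+\overline z)},\qquad |\Re z|<\tfrac12 .
\]
Then $\Phi(0)=0$ and $\overline{\Phi(z)}=-\Phi(-\overline z)$. On the imaginary axis $\Phi$ is imaginary, and up to normalization it is the Gaussian process of Fyodorov, Khoruzhenko and Simm \cite{FKS}. For integers $e_j$ with sum zero, \eqref{eq:cov} gives
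\begin{equation}\label{eq:vertex}
\E\exp\sum_je_j\Phi(z_j)=\prod_{i<j}\big(1-(z_i-z_j)^2\big)^{e_ie_j}.
\end{equation}
In particular, for every positive integer $k$,
\begin{equation}\label{eq:moment}
\E|e^{\Phi(z)}|^{2k}=\big(1-4(\Re z)^2\big)^{-k^2}.
\end{equation}

For $\tau>0$ and $0<h<\tau/2$ define
\begin{align*}
A_\tau(x)&=\frac1{2\pi i}\int_{h+i\R}e^{z^3/3-xz+\Phi(z/\tau)}\dd z,\\
\K_\tau(x,y)&=\int_0^\infty A_\tau(x+u)\overline{A_\tau(y+u)}\dd u .
\end{align*}
By \eqref{eq:moment}, the first integral almost surely converges absolutely, so $e^{hx}A_\tau(x)$ is bounded. Also, $e^{\Phi(z/\tau)}/(1+|z|^2)$ is almost surely integrable over the strip $0\le\Re z\le h$. Hence $A_\tau$ does not depend on $h$, and after pairing it with a test function we may take $h=0$.

Thus $A_\tau$ is the Fourier transform of a function of modulus one. It follows that $A_\tau(x+y)$ is the kernel of a unitary operator on $L^2(\R)$, and that $\K_\tau$ is an orthogonal projection of infinite rank. Its restriction $\K_{\tau,s}$ to $(s,\infty)$ has finite trace $\int(x-s)_+|A_\tau(x)|^2\dd x$.

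The \emph{disordered Airy process} is the point process which, given $\Phi$, is determinantal with kernel $\K_\tau$; see \cite{Soshnikov} for existence. The quenched distribution function of its largest point is
\[
F_\tau(s)=\det(I-\K_{\tau,s}),
\]
which increases continuously from $0$ to $1$. Setting $\tau=\infty$ removes $\Phi$ and gives the Airy point process.

\subsection{Failure of self-averaging}

\begin{prop}
For every $\tau\in(0,\infty)$ and $s\in\R$, the law of $F_\tau(s)$ has support $[0,1]$.
\end{prop}

\begin{proof}
The Cameron--Martin space of $\X$ consists of the analytic functions with finite Dirichlet integral which vanish at $\frac12$. It contains $aR^2\big((R+x)^{-1}-(R+\frac12)^{-1}\big)$ for $a\in\R$ and $R>0$. Therefore adding
\[
\varphi_R(z)=aR^2\Big(\frac1{R+\frac12-z}-\frac1{R+\frac12+z}\Big)
\]
to $\Phi$ gives an equivalent law, and the resulting value of $F_\tau(s)$ lies almost surely in the support.

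The function $\varphi_R$ is imaginary on the imaginary axis, $|\varphi_R'|\le2|a|$, and $\varphi_R(z)\to2az$ as $R\to\infty$. By dominated convergence the modified $e^{hx}A_\tau(x)$ tends uniformly to $e^{hx}A_\tau(x-2a/\tau)$. So almost surely the support contains $F_\tau(s-2a/\tau)$ for every rational $a$. These numbers are dense in $[0,1]$.
\end{proof}

In particular $\E F_\tau(s)^2>(\E F_\tau(s))^2$. The largest parts of two replicas therefore remain dependent in case (2) of Theorem \ref{thm:main}, while they become independent in cases (1) and (3).

\subsection{The averaged law}
Let $\mu_s$ be the finite complex measure $e^{z^3/3-sz}\dd z/2\pi i$ on $h+i\R$, where $0<h<\tau/2$.

\begin{thm}\label{thm:exact}
For $\tau\in(0,\infty)$, $s\in\R$ and $\alpha\in\mathbb C$,
\[
\E\det(I-\alpha^2\K_{\tau,s})=\det(I+\alpha M_\tau),
\]
where the right side is the Fredholm series, with respect to $\mu_s$, of the matrix kernel
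\[
M_\tau(z,w)=\begin{pmatrix}(z+w)^{-1}&(z+w-\tau)^{-1}\\-(z+w+\tau)^{-1}&-(z+w)^{-1}\end{pmatrix}.
\]
In particular $\E F_\tau(s)=\det(I+M_\tau)$.
\end{thm}

\begin{proof}
Write $\det(I-\alpha^2\K_{\tau,s})=\sum_r(-\alpha^2)^r\mathsf e_r$, where
\[
\mathsf e_r=\frac1{r!^2}\int_{\R_+^{2r}}\big|\det[A_\tau(s+x_a+y_b)]_{a,b\le r}\big|^2\dd x\dd y\ge0 .
\]
Inserting the contour integrals and using Andr\'eief's identity gives
\begin{equation}\label{eq:er}
\mathsf e_r=\frac1{r!^2}\int\det\Big[\frac1{z_a+w_b}\Big]^2\prod_{a=1}^re^{\Phi(z_a/\tau)-\Phi(-w_a/\tau)}\dd\mu_s(z_a)\dd\mu_s(w_a).
\end{equation}
By \eqref{eq:vertex}, the product of exponentials has mean
\[
\tau^{2r}\,\frac{\prod_{a<b}(\tau^2-(z_a-z_b)^2)(\tau^2-(w_a-w_b)^2)}{\prod_{a,b}(\tau^2-(z_a+w_b)^2)} .
\]
Now double each variable: put $\mathbf z=(z_1+\frac\tau2,z_1-\frac\tau2,\dots,z_r+\frac\tau2,z_r-\frac\tau2)$, and define $\mathbf w$ likewise. By Cauchy's determinant formula, the averaged integrand is a single Cauchy determinant of size $2r$, and
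\begin{equation}\label{eq:doubled}
(-1)^r\E\mathsf e_r=\frac1{r!^2}\int\det\Big[\frac1{\mathbf z_i+\mathbf w_j}\Big]_{i,j\le2r}\prod_{a=1}^r\dd\mu_s(z_a)\dd\mu_s(w_a).
\end{equation}
The entries are bounded and continuous. By Hadamard's inequality, both series in the theorem are entire in $\alpha$, and $\E$ may be taken termwise.

It remains to compare \eqref{eq:doubled} with the coefficients of the Fredholm series. By weak approximation we may replace $\mu_s$ with a finitely supported complex measure. Index matrices by pairs consisting of an atom and a sign. Let $J$ be block diagonal with blocks $\mu_s(\{z\})\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and let $\mathsf C$ be the symmetric matrix with entries $((z\pm\frac\tau2)+(w\pm\frac\tau2))^{-1}$. The Pfaffian $\Pf J_S$ vanishes unless $S$ is a union of blocks. So the generating function of \eqref{eq:doubled} is
\[
\sum_{|S|=|S'|}\alpha^{|S|}\Pf J_S\,\Pf J_{S'}\det\mathsf C_{S,S'}
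=\sum_S\Pf(\alpha J)_S\,\Pf(\alpha\mathsf CJ\mathsf C)_S,
\]
by the minor summation formula \cite{IW}.

For antisymmetric matrices $P,Q$ one has the classical identity
\[
\Big(\sum_S\Pf P_S\,\Pf Q_S\Big)^2=\det(I-PQ),
\]
obtained by expanding the Pfaffian of $\left(\begin{smallmatrix}P&I\\-I&-Q\end{smallmatrix}\right)$. The square of our generating function is therefore $\det(I+\alpha J\mathsf C)\det(I-\alpha J\mathsf C)$. The two factors are equal by transposition, and the value at $\alpha=0$ fixes the square root. Finally, $J\mathsf C$ is $M_\tau$ weighted by $\mu_s$.
\end{proof}

\begin{cor}\label{cor:tail}
Uniformly in $\tau>0$ and $s\in\R$,
\[
\E\Tr\K_{\tau,s}=\frac{e^{\tau^3/12-\tau s}}{4\sqrt\pi\,\tau^{3/2}}+O\big(\tau^{-3/2}e^{2\tau^3/3-2\tau s}\big).
\]
For fixed $\tau$, the tail $1-\E F_\tau(s)$ is asymptotic to the first term as $s\to\infty$.
\end{cor}

\begin{proof}
In $\E\mathsf e_1$ put $\zeta=z+w$ and perform the Gaussian integral in $(z-w)/2$. This gives
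\[
\E\Tr\K_{\tau,s}=\frac1{2\pi i}\int_{2h+i\R}\frac{e^{\zeta^3/12-s\zeta}}{2\sqrt\pi\,\zeta^{5/2}}\,\frac{\tau^2\dd\zeta}{\tau^2-\zeta^2}.
\]
Moving the contour to $\Re\zeta=2\tau$ proves the first claim. For the second, use $\mathsf e_1-\mathsf e_2\le1-F_\tau(s)\le\mathsf e_1$ and $\E\mathsf e_2=O(e^{-4hs})$ with $h>\tau/4$.
\end{proof}

\section{The Brownian Environment}

\subsection{Free evolution}
Let $g_0(x)=\frac12\coth\frac x2$. For $\Re x>0$, the map $g\mapsto g_0(x+tg)$ sends the right half-plane into a compact subset of itself. It thus has a unique fixed point $g_t(x)$, which is analytic in $x$:
\[
g_t(x)=g_0(x+tg_t(x)).
\]
Up to normalization, this is the Herglotz transform of Biane's free unitary Brownian motion \cite{Biane}. It is real on the real axis and satisfies $\partial_tg_t=g_tg_t'$. By uniqueness it is constant along each \emph{characteristic} $w_s=w-sg_0(w)$, as long as $\Re w_s>0$.

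We will often use the Schwarz--Pick bound $|g'(x)|\le\Re g(x)/\Re x$ for analytic self-maps of the half-plane. It implies that $a\Re g(a+i\theta)$ is nondecreasing in $a$.

\begin{lem}\label{lem:free}
Let $t\le T$, $0<a\le T$, and $\sigma_a=a+\sqrt t$. Then $g_t(a)\asymp\sigma_a^{-1}$, $1+tg_t'(a)\asymp1$, and $g_t''(a)\asymp\sigma_a^{-3}$. The function $g_t$ extends analytically to $|x-a|\le c\sigma_a$, where it is $O(\sigma_a^{-1})$. For $|\theta|\le\pi$,
\begin{equation}\label{eq:peak}
\Re g_t(a+i\theta)\le g_t(a)-\frac c{\sigma_a}\min\Big(\frac{\theta^2}{\sigma_a^2},1\Big).
\end{equation}
\end{lem}

\begin{proof}
Put $w=a+tg_t(a)$, so that $w=a+tg_0(w)$. Since $1/w\le g_0(w)\le\frac12+1/w$, we have $w\asymp\sigma_a$. The function $\psi(y)=y-tg_0(y)$ has $\psi'(w)\asymp1$, and $|\psi''|\le C/w$ on $|y-w|\le w/2$. It therefore has an analytic inverse on a disc of radius $c\sigma_a$ about $a$, on which $g_t=g_0\circ\psi^{-1}$. Moreover $1+tg_t'(a)=1/\psi'(w)$ and $g_t''(a)=g_0''(w)/\psi'(w)^3$. This proves everything but \eqref{eq:peak}.

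Let $x=a+i\theta$, $R=\Re g_t(x)$, and $x+tg_t(x)=\alpha+i\beta$, so that $\alpha=a+tR$. Then
\[
g_t(x)=\frac{\sinh\alpha-i\sin\beta}{2(\cosh\alpha-\cos\beta)},\qquad
2R\tanh\frac\alpha2=\Big(1+\frac{\sin^2(\beta/2)}{\sinh^2(\alpha/2)}\Big)^{-1}.
\]
The quantity $2R\tanh\frac{a+tR}2$ increases with $R$ and equals $1$ at $R=g_t(a)$. Hence $R\le g_t(a)$ and $\alpha\le w$. By concavity of $\tanh$, the same quantity is at least $(R/g_t(a))^2$. Also $|\theta-\beta|=tR|\sin\beta|/\sinh\alpha\le|\sin\beta|$, so $|\sin\frac\theta2|\le2|\sin\frac\beta2|$. Together these give $(R/g_t(a))^2\le(1+c\theta^2/\sigma_a^2)^{-1}$, which implies \eqref{eq:peak}.
\end{proof}

At $a=\eps/2$ we have $w=\omega$, and the formulas in this proof give
\[
m_N=2Ng_t(\eps/2),\qquad \ell_N^3=Ng_t''(\eps/2).
\]

\subsection{A local law}
For $\Re x>0$ put
\[
Q_s(x)=\frac12\,\frac{1+e^{-x}U_s}{1-e^{-x}U_s},\qquad \widehat g_s(x)=\frac1N\Tr Q_s(x),
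\]
and define the fluctuation field
\[
X_s(x)=-\Tr\log(1-e^{-x}U_s)-N\int_0^\infty\big(g_s(x+y)-\tfrac12\big)\dd y .
\]
Thus $X_0=0$ and $X_s'=N(g_s-\widehat g_s)$. It\^o's formula for $p_k=\Tr U_s^k$ reads
\[
\mathrm dp_k=ik\Tr(U_s^k\dd H_s)-\frac k2\Big(p_k+\frac1N\sum_{j=1}^{k-1}p_jp_{k-j}\Big)\dd s .
\]
Summing against $e^{-kx}/k$ shows that $X_s(x)$ has drift $-\frac N2(\widehat g_s^{\,2}-g_s^2)$. Along a characteristic we obtain
\begin{align}
\mathrm d\big(X_s(w_s)\big)&=-\frac{X_s'(w_s)^2}{2N}\dd s+i\Tr\big(Q_s(w_s)\dd H_s\big)-\frac i2\Tr\mathrm dH_s,\label{eq:dX}\\
\mathrm d\big(X_s'(w_s)\big)&=X_s'(w_s)\,\widehat g_s^{\,\prime}(w_s)\dd s+i\Tr\big(Q_s'(w_s)\dd H_s\big).\label{eq:dY}
\end{align}
Fix a large constant $C_0=C_0(T)$ and let
\[
\mathcal D_s=\{x:\ N^{-T-1}\le\Re x\le C_0,\ \ N\Re x\,\Re g_s(x)\ge N^{2\rho}\}.
\]

\begin{prop}\label{prop:local}
The event $\G$ that
\begin{equation}\label{eq:local}
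|X_s'(x)|\le N^\rho/\Re x\qquad\text{for all }s\le T,\ x\in\mathcal D_s
\end{equation}
has probability at least $1-\exp(-N^{\rho/2})$. On $\G$, for $t\le T$ and all $x$ with $N^{-T-1}\le\Re x\le C_0$,
\begin{equation}\label{eq:upper}
\Re\widehat g_t(x)\le\Re g_t(x)+2N^{2\rho-1}/\Re x .
\end{equation}
\end{prop}

\begin{proof}
Fix a starting point $w$ with $0<\Re w\le C$. Put $R=\Re g_0(w)$, $a_s=\Re w_s=a_0-sR$, and $Y_s=X_s'(w_s)$. Follow the characteristic while $s\le T$ and $a_s\ge\frac12\max(N^{-T-1},N^{2\rho-1}/R)$, and stop earlier if $|Y_s|$ reaches $N^\rho/a_s$.

Until then $|\widehat g_s(w_s)-g_0(w)|\le2N^{-\rho}R$. The Schwarz--Pick bound, applied to $\widehat g_s$ and to each eigenvalue of $Q_s$, gives
\[
|\widehat g_s^{\,\prime}(w_s)|\le\beta_s:=(1+2N^{-\rho})\frac R{a_s},\qquad
\frac1N\Tr Q_s'(w_s)Q_s'(w_s)^*\le\frac{CR}{a_s^3}.
\]
The stopped martingale in \eqref{eq:dY} thus has quadratic variation at most $Ca_s^{-2}$ at time $s$. Apply the exponential martingale inequality on each of the $O(\log N)$ dyadic ranges of $a_s$. Outside an event of probability $e^{-cN^\rho}$, the martingale is at most $N^{\rho/2}/a_s$ in modulus throughout. Since $\exp\int_u^s\beta\le2a_u/a_s$, Gronwall's inequality gives
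\[
|Y_s|\le\frac{N^{\rho/2}}{a_s}\Big(1+2\int_0^s\beta_u\dd u\Big)\le\frac{CN^{\rho/2}\log N}{a_s}.
\]
In particular, the early stop does not occur.

Each $x\in\mathcal D_s$ lies at time $s$ on the characteristic starting from $x+sg_s(x)$, a point with bounded real part. The functions $g_0$ and $X_s'$ are $2\pi i$-periodic and $N^C$-Lipschitz on the region considered. A union bound over a polynomially fine net of starting points therefore proves \eqref{eq:local}.

This gives \eqref{eq:upper} for $x\in\mathcal D_t$. For any other $x$, move horizontally to the right until reaching a point $x'$ with $N\Re x'\,\Re g_t(x')=N^{2\rho}$. This happens before $\Re x'=C_0$, where $\Re g_t\ge\frac12\tanh\frac{C_0}2$. Then $\Re x\,\Re\widehat g_t(x)\le\Re x'\,\Re\widehat g_t(x')\le2N^{2\rho-1}$.
\end{proof}

\subsection{Gaussian comparison}
For fixed $\gamma\in(0,\frac12)$ let
\[
\mathcal W=\{x:\ \gamma\eps\le\Re x\le\eps/\gamma,\ \ |\Im x|\le N^{-\delta/4}\sigma\}.
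\]

\begin{prop}\label{prop:gauss}
Assume \eqref{eq:A} and $\eps\le N^{-\delta/4}\sigma$. Let
\[
\Lambda=\sum_j\big(\alpha_jX_t(x_j)+\beta_j\overline{X_t(x_j)}\big)
\]
be a finite neutral combination with fixed coefficients. Let $\Lambda^*$ be the same combination with $\X(x/\eps)$ in place of $X_t(x)$. Then, uniformly in $x_j\in\mathcal W$,
\[
\big|\E\mathbf 1_\G e^\Lambda-\E e^{\Lambda^*}\big|\le CN^{-\delta/4}\,\E|e^{\Lambda^*}| .
\]
\end{prop}

\begin{proof}
For $x\in\mathcal W$ let $x_s=x+(t-s)g_t(x)$ be the characteristic ending at $x$. By Lemma \ref{lem:free}, $g_t(x)=g_t(\eps/2)(1+O(N^{-\delta/4}))$, so $\Re x_s\asymp a_s:=\eps+(t-s)/\sigma$. Since $N\eps/\sigma\ge\frac12N^\delta$, Harnack's inequality shows that the disc of radius $\frac12\Re x_s$ about $x_s$ lies in $\mathcal D_s$.

Let $M^x=i\int\Tr(Q_s(x_s)\dd H_s)$, stopped when \eqref{eq:local} first fails. The identity $g_0(\alpha)g_0(\beta)=g_0(\alpha+\beta)(g_0(\alpha)+g_0(\beta))-\frac14$ gives, before stopping,
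\begin{align*}
\mathrm d\langle M^x,\overline{M^y}\rangle&=\Big(g_0(x_s+\overline y_s)\big(\widehat g_s(x_s)+\overline{\widehat g_s(y_s)}\big)-\tfrac14\Big)\dd s,\\
\mathrm d\langle M^x,M^y\rangle&=\Big(g_0(x_s-y_s)\big(\widehat g_s(x_s)-\widehat g_s(y_s)\big)-\tfrac14\Big)\dd s .
\end{align*}
The case $x=y$ is understood by continuity. By \eqref{eq:local}, replacing $\widehat g_s$ with $g_s$ changes either integrand by $O(N^{\rho-1}a_s^{-2})$. For the second one we use Cauchy's estimate on $X_s''$ when $|x_s-y_s|\le\frac14\Re x_s$. The drift in \eqref{eq:dX} is $O(N^{2\rho-1}a_s^{-2})$. All these errors integrate to $O(N^{2\rho-1}\sigma/\eps)=O(N^{-\delta/4})$.

After the replacement both integrands are exact derivatives. Their integrals over $[0,t]$ are
\[
\log\frac{\sinh\frac12(x_0+\overline y_0)}{\sinh\frac12(x+\overline y)}-\frac t4
\qquad\text{and}\qquad
\log\frac{\sinh\frac12(x_0-y_0)}{\sinh\frac12(x-y)}-\frac t4 .
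\]
By Lemma \ref{lem:free}, $x_0=\omega$ and $(x_0-y_0)/(x-y)=1+tg_t'(\eps/2)$, up to factors $1+O(N^{-\delta/4})$. So on $\G$,
\begin{equation}\label{eq:brackets}
\begin{split}
\langle M^x,\overline{M^y}\rangle_t&=-\log(x+\overline y)+c_1+O(N^{-\delta/4}),\\
\langle M^x,M^y\rangle_t&=c_2+O(N^{-\delta/4}),
\end{split}
\end{equation}
where $c_1,c_2$ depend only on $t$ and $\eps$.

Let $M$ be the combination of these martingales which corresponds to $\Lambda$. Neutrality removes $c_1$, $c_2$, and the last term of \eqref{eq:dX}. Hence on $\G$ we have $\Lambda=M_t+O(N^{-\delta/4})$ and $\langle M,M\rangle_t=\E(\Lambda^*)^2+O(N^{-\delta/4})$.

The stopped brackets are always $O(\log N)$. Thus $\mathcal E=\exp(M_t-\frac12\langle M,M\rangle_t)$ has mean one and $\E|\mathcal E|^2\le N^C$, and consequently $\E\mathbf 1_\G\mathcal E=1+O(N^{-1})$. On $\G$,
\[
e^\Lambda\big(1+O(N^{-\delta/4})\big)=\mathcal E\cdot\E e^{\Lambda^*}.
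\]
Applied to the neutral combination $\Re\Lambda$, this gives $\E\mathbf 1_\G|e^\Lambda|\le2\E|e^{\Lambda^*}|$. Applied to $\Lambda$, it then gives the proposition.
\end{proof}

\section{Limit Laws at the Edge}

\subsection{The Blaschke product}
For $|\Re v|<\eps/2$ put
\begin{align*}
\Theta(v)&=N\int_{-v}^v\big(g_t(\tfrac\eps2+y)-g_t(\tfrac\eps2)\big)\dd y,\\
\Phi_N(v)&=X_t(\tfrac\eps2-v)-X_t(\tfrac\eps2)-\overline{X_t(\tfrac\eps2+\overline v)}+\overline{X_t(\tfrac\eps2)},
\end{align*}
and $f=e^{\Theta+\Phi_N}$. The function $\Theta$ is odd, and $\Phi_N(v)$ is neutral with Gaussian counterpart $\Phi(v/\eps)$. By the definition of $X_t$, we have $B(e^v)=e^{m_Nv}f(v)$ up to a constant of modulus one. This constant does not affect $K$, so we drop it and obtain
\begin{equation}\label{eq:bk}
b_k=\frac1{2\pi i}\int_{a-i\pi}^{a+i\pi}f(v)e^{-(k-m_N)v}\dd v,\qquad 0<a<\eps/2 .
\end{equation}
Lemma \ref{lem:free} and Taylor's formula give
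\begin{equation}\label{eq:taylor}
\Theta'(v)=\ell_N^3v^2+O(N|v|^4/\sigma^5),\qquad|v|\le c\sigma .
\end{equation}
Call $v$ \emph{central} if $|\Im v|\le N^{-\delta/4}\sigma$.

\begin{lem}\label{lem:contour}
Let $v=a+i\theta$ with $|\theta|\le\pi$, $a\asymp\min(\eps,1/\ell_N)$, and $a\le(\frac12-\gamma)\eps$.
\begin{enumerate}
\item If $v$ is central, then $|e^{\Theta(v)}|\le C\exp(-ca\ell_N^3\theta^2)$.
\item On $\G$ we have $\Re\Phi_N(v)\le CN^{2\rho}a/\eps$.
\item On $\G$, if $v$ is not central, then $|f(v)|\le\exp(-cN^{\delta/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
Both $\Theta$ and $\Phi_N$ are imaginary at $i\theta$. Integrating horizontally and using \eqref{eq:peak},
\begin{align*}
\Re\Theta(v)&=N\int_{-a}^a\big(\Re g_t(\tfrac\eps2+y+i\theta)-g_t(\tfrac\eps2)\big)\dd y\\
&\le\Theta(a)-c\,\frac{Na}\sigma\min\Big(\frac{\theta^2}{\sigma^2},1\Big).
\end{align*}
Here $\Theta(a)\le C(a\ell_N)^3\le C$, which proves (1). Similarly
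\[
\Re\Phi_N(v)=N\int_{-a}^a\Re(\widehat g_t-g_t)(\tfrac\eps2+y-i\theta)\dd y,
\]
so (2) follows from \eqref{eq:upper}. If $v$ is not central, then $\Re\Theta(v)\le C-cN^{1-\delta/2}a/\sigma$. This dominates the bound in (2) because $N\eps/\sigma\ge\frac12N^\delta$. Finally $Na/\sigma\ge cN^\delta$, which gives (3).
\end{proof}

\subsection{The Airy regimes}
\begin{proof}[Proof of Theorem \ref{thm:main}, cases (1) and (2)]
Let $\tau_N\to\tau\in(0,\infty]$ and fix $h\in(0,\tau/2)$. On the line $z=h+i\xi$ put $f_N(z)=f(z/\ell_N)\mathbf 1_{|\xi|\le\pi\ell_N}$. We claim that
\begin{equation}\label{eq:L1}
f_N(z)\longrightarrow e^{z^3/3+\Phi(z/\tau)}\quad\text{in distribution in }L^1(h+i\R).
\end{equation}
By \eqref{eq:taylor}, $\Theta(z/\ell_N)\to z^3/3$ locally uniformly. By Lemma \ref{lem:contour}, the noncentral part of the line is negligible on $\G$, since its length is polynomial in $N$. On the central part $|e^{\Theta(z/\ell_N)}|\le Ce^{-c\xi^2}$. Passing to subsequences, we distinguish two situations.

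If $\eps>N^{-\delta/4}\sigma$, then $\tau_N\ge N^{1/5}$. On $\G$, Lemma \ref{lem:contour}(2) gives $\Re\Phi_N(z/\ell_N)\le o(1)$ on the whole contour, and \eqref{eq:local} gives $\Phi_N(z/\ell_N)=O(N^\rho/\tau_N)$ for bounded $z$. So \eqref{eq:L1} holds by dominated convergence.

If $\eps\le N^{-\delta/4}\sigma$, we use Proposition \ref{prop:gauss}. Applied to characteristic functions, it shows that $\Phi_N(z/\ell_N)\to\Phi(z/\tau)$ in finite-dimensional distributions. Together with \eqref{eq:moment}, it also gives $\E\mathbf 1_\G|e^{\Phi_N(z/\ell_N)}|\le C$ on the central part of a strip around the line. By Montel's theorem, the convergence of $f(z/\ell_N)$ in distribution is locally uniform. The same moment bound gives $\E\mathbf 1_\G\int_{|\xi|>R}|f_N|\le Ce^{-cR^2}+o(1)$, and \eqref{eq:L1} follows.

By Skorokhod's theorem we may take the convergence \eqref{eq:L1} to be almost sure. Put $A^{(N)}(x)=\frac1{2\pi i}\int f_N(z)e^{-xz}\dd z$. Then $e^{hx}A^{(N)}(x)\to e^{hx}A_\tau(x)$ uniformly, and \eqref{eq:bk} says that $\ell_Nb_k=A^{(N)}((k-m_N)/\ell_N)$. For integers $k=m_N+\ell_Nx$ and $l=m_N+\ell_Ny$, Proposition \ref{prop:kernel} expresses $\ell_NK(k,l)$ as a Riemann sum of mesh $1/\ell_N\to0$. It converges locally uniformly to $\K_\tau(x,y)$, and is bounded by $e^{-h(x+y)}$ times a random constant independent of $N$.

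By Hadamard's inequality and dominated convergence, the Fredholm series for the joint generating function of the numbers of particles in finitely many half-lines $(s_i,\infty)$ converges. This gives convergence of the law of the $p$ largest particles. For $\tau=\infty$ the limit is nonrandom, so the convergence holds in probability.
\end{proof}

\subsection{The Gumbel regime}
\begin{proof}[Proof of Theorem \ref{thm:main}, case (3)]
Put $n=\tau_N^{-3/2}\to\infty$ and $\eta=\eps/\sigma$. Then $n^{-2}\asymp N\eta^3$, so
\[
\eta\le N^{-1/3},\qquad n\le N,\qquad n\eta\le CN^{-\delta/2},\qquad N\eta^5n^4\le CN^{-\delta}.
\]
In particular Proposition \ref{prop:gauss} applies. Fix $y\in\R$. Since $\eps\to0$, we can choose integers $L$ with
\[
s:=\eps(L-m_N)=\log\frac n{4\sqrt\pi}+y+o(1).
\]
Let $K_L$ be the restriction of $K$ to $\{L,L+1,\dots\}$. We will show that
\begin{equation}\label{eq:poisson}
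\Tr K_L\to e^{-y}\quad\text{and}\quad\|K_L\|\to0\quad\text{in probability.}
\end{equation}
This suffices. Indeed, for a step function $0\le\phi\le1$ we then have $\log\det(I-\phi K_L)=-\Tr\phi K_L+O(\|K_L\|\Tr K_L)$, which gives the Poisson generating functional in the limit.

\emph{Reduction of the trace.} Fix $\gamma=\rho/10$. Since $\Tr K_L=\sum_{j\ge1}j|b_{L+j}|^2$, formula \eqref{eq:bk} gives
\[
\Tr K_L=\iint e^{\Theta(\eps z)+\Theta(\eps w)}\,e^{\Phi_N(\eps z)-\Phi_N(-\eps w)}\,\frac{\eps^2e^{-s(z+w)}}{4\sinh^2\frac{\eps(z+w)}2}\,\frac{\mathrm dz\dd w}{(2\pi i)^2},
\]
over $\Re z=\Re w=\frac12-\gamma$ and $|\Im z|,|\Im w|\le\pi/\eps$. We compare this with
\[
\mathcal T=\iint e^{\tau_N^3(z^3+w^3)/3}\,e^{\Phi(z)-\Phi(-w)}\,\frac{e^{-s(z+w)}}{(z+w)^2}\,\frac{\mathrm dz\dd w}{(2\pi i)^2},
\]
taken over the full lines. By \eqref{eq:er}, $\mathcal T=\Tr\K_{\tau_N,s/\tau_N}$.

On $\G$, Lemma \ref{lem:contour} lets us restrict the first integral to central $\eps z$ and $\eps w$. By Lemma \ref{lem:contour}(1), Proposition \ref{prop:gauss} and \eqref{eq:moment}, both integrands (the first multiplied by $\mathbf 1_\G$) then have $L^2$ norm in the disorder at most
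\begin{equation}\label{eq:major}
Cn^{-1+2\gamma}\,e^{-c(\Im z)^2/n^2}\,|z+w|^{-2}.
\end{equation}
The integral of \eqref{eq:major} is $O(N^{2\gamma})$. Its integral outside the region
\[
|\Im z|\le nN^\rho,\qquad|z+w|\le N^\rho
\]
is $O(N^{2\gamma-\rho})$. Inside this region $\eps z$ and $\eps w$ are central, and integrating \eqref{eq:taylor} from $-\eps w$ to $\eps z$ gives
\[
\Theta(\eps z)+\Theta(\eps w)=\tau_N^3(z^3+w^3)/3+O(N^{5\rho-\delta}).
\]
Replacing the hyperbolic sine by its argument costs a factor $1+O(N^{-1/2})$ there. Applying Proposition \ref{prop:gauss} to the integrand and to a product of two integrands, we conclude that
\begin{equation}\label{eq:compare}
\E\mathbf 1_\G(\Tr K_L)^k=\E\mathcal T^k+O(N^{4\gamma-\rho}),\qquad k=1,2 .
\end{equation}

\emph{Concentration of the trace.} Corollary \ref{cor:tail} gives $\E\mathcal T\to e^{-y}$. For the variance let $V_j=e^{\Phi(z_j)-\Phi(-w_j)}$. By \eqref{eq:vertex},
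\[
\frac{\E V_1V_2}{\E V_1\,\E V_2}=\frac{(1-(z_1-z_2)^2)(1-(w_1-w_2)^2)}{(1-(z_1+w_2)^2)(1-(z_2+w_1)^2)} .
\]
Put $r=|z_1+w_1|+|z_2+w_2|\ge1$ and $d=|z_1-z_2|$. This ratio is $1+O(r/d)$ when $d\ge10r$, and $\E V_1V_2-\E V_1\E V_2$ is always bounded by \eqref{eq:moment}. Hence the latter is $O(\sqrt{r/d})$. Integrating against two copies of \eqref{eq:major} gives $\operatorname{Var}\mathcal T\le Cn^{4\gamma-1/2}\to0$. With \eqref{eq:compare}, this proves the first half of \eqref{eq:poisson}.

\emph{The norm.} We have $K_L=\Gamma\Gamma^*$ for the Hankel matrix $\Gamma=[b_{L+1+i+j}]_{i,j\ge0}$. Take $a=\eps/3$ in \eqref{eq:bk} and factor the contraction $\operatorname{diag}(e^{-aj})$ out of $\Gamma$ on both sides. The norm of a Hankel matrix is at most the supremum of its symbol, so
\[
\|\Gamma\|\le e^{-s/3}\sup_\theta|f(\eps/3+i\theta)| .
\]
By subharmonicity, the fourth power of this supremum is at most a constant times the area integral of $|f(\eps z)|^4$ over one period of the strip $\frac14\le\Re z\le\frac5{12}$. On $\G$ that integral has mean $O(n)$, by Lemma \ref{lem:contour} and Proposition \ref{prop:gauss}. Thus $\E\mathbf 1_\G\|\Gamma\|^4\le Cn^{-1/3}\to0$, which completes the proof of \eqref{eq:poisson}.
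\end{proof}

\subsection{Chaos}
We now follow a single Brownian path through the transition window. For $u\ge0$ put $t(u)=t+u\eps/g_t(\eps/2)$.

\begin{thm}
Assume \eqref{eq:A} and $\tau_N\to\tau\in(0,\infty)$. At finitely many times $t(u)$, form the quenched laws of Theorem \ref{thm:main}(2), each with its own $m_N$ and $\ell_N$. They converge jointly in distribution to those of disordered Airy processes with parameter $\tau$, built from jointly Gaussian copies $\Phi_u$ of $\Phi$ with
\[
\E\Phi_u(z)\Phi_{u'}(w)=\log\frac{D^2(D^2-(z-w)^2)}{(D^2-z^2)(D^2-w^2)},\qquad D=1+|u-u'| .
\]
\end{thm}

\begin{proof}
We have $t(u)-t=O(\eps\sigma)=o(t)$ and $\partial_t\omega=O(1/\sigma)$. So $\omega$, $g_t(\eps/2)$ and $\tau_N$ change by factors $1+o(1)$, and \eqref{eq:A} persists after adjusting $T$ and $\delta$. It is enough to prove \eqref{eq:L1} jointly in $u$. Tightness is already known, so only the joint finite-dimensional distributions of the fields $\Phi_N$ remain.

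Let $u\le u'$, and consider characteristics ending at $x$ at time $t(u)$ and at $y$ at time $t(u')$, where $x/\eps$ and $y/\eps$ stay in a compact subset of the right half-plane. The martingales $M^x$ and $M^y$ accumulate their mutual brackets only until time $t(u)$. At that time the second characteristic is at
\[
y+(t(u')-t(u))g_{t(u')}(y)=y+(u'-u)\eps+o(\eps).
\]
Thus \eqref{eq:brackets} holds with $-\log(x+\overline y+(u'-u)\eps)$ in place of $-\log(x+\overline y)$ and with error $o(1)$. The constants cancel in combinations which are neutral at each time. The exponential martingale argument of Proposition \ref{prop:gauss} then gives convergence of joint characteristic functions. Substituting these brackets into the definition of $\Phi_N$ gives the stated covariance.
\end{proof}

The covariance tends to zero as $|u-u'|\to\infty$, so the limiting quenched laws become independent. At $q=e^{-c_0/N}$ and $t\sim\vartheta N^{-4/3}$, one unit of $u$ is a time $c_0\sqrt\vartheta\,N^{-5/3}$.

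\section{Infinite Time}
As $t\to\infty$ with $N$ fixed, the environment becomes Haar distributed. Here the disorder can be integrated out without taking any limit in $N$.

\begin{thm}
If $U$ is Haar distributed on $\mathrm U_N$, then for all $q\in(0,1)$ and all integers $k\ge0$,
\[
\E\,\P_N(\lambda_1\le k)=\prod_{j=1}^N(1-q^{k+2j-1}).
\]
\end{thm}

\begin{proof}
Put $L=N+k$, $\mathsf C=[(1-qu_i\overline u_j)^{-1}]$ and $\Pi=\prod_{i,j}(1-qu_i\overline u_j)$, and let $\Delta$ denote the Vandermonde determinant. By Cauchy--Binet,
\[
\P_N(\lambda_1\le k)=\frac{\det[(1-(qu_i\overline u_j)^L)\mathsf C_{ij}]}{\det\mathsf C},\qquad
\det\mathsf C=q^{\binom N2}\frac{|\Delta|^2}{\Pi}.
\]
The factor $|\Delta|^2$ cancels against the Weyl density $|\Delta|^2/N!$. Expand the numerator in complementary minors, indexed by subsets $I,J$ of equal size $r$. After multiplication by $\Pi$, the terms are
\[
\pm q^{Lr}\prod_{i\in I}u_i^L\prod_{j\in J}u_j^{-L}\cdot\Pi\det\mathsf C_{I,J}\det\mathsf C_{I^c,J^c}.
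\]
The product of the last three factors is a Laurent polynomial in which every exponent has modulus less than $N\le L$. So only $I=J$ contributes to the integral over the torus. The sign is then $(-1)^r$, and this Laurent polynomial is
\[
q^{\binom r2+\binom{N-r}2}|\Delta_I|^2|\Delta_{I^c}|^2\prod_{i\in I,\,j\notin I}|1-qu_i\overline u_j|^2 .
\]
By the dual Cauchy identity and Schur orthogonality, the Haar average of the last product over $\mathrm U_r\times\mathrm U_{N-r}$ is the sum of $q^{2|\mu|}$ over partitions $\mu$ in an $r\times(N-r)$ box. This is the Gaussian binomial coefficient $\binom Nr_{q^2}$. Summing over $I$ gives
\[
\E\,\P_N(\lambda_1\le k)=\sum_{r=0}^N(-1)^rq^{kr+r^2}\binom Nr_{q^2},
\]
and the $q$-binomial theorem finishes the proof.
\end{proof}

\end{document}
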